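# Recurrent Kernel Machines on Chaotic Series: A Doubly Logarithmic Limit on Direct Forecasts

Claude

*Autonomous unpublished manuscript*

Recursive kernels are the infinite-size limits of echo state networks. We prove limits on how well they forecast chaos. Fix a stable recursive gaussian kernel, or a stable arcsine kernel with nonzero bias, and run it to depth at least $C\log N$. Take the support vectors from $N$ independent samples of a smooth system whose observations have positive correlation entropy. With high probability, no choice of weights then approximates a given nonconstant target with relative error below $N^{-C}$. If the system is also an analytic K-system with an SRB measure and a single positive Lyapunov exponent $\chi$, no readout directly forecasts more than $(1+o(1))\chi^{-1}\log\log N$ steps. For the cat map this horizon is attained, whereas a gaussian kernel on two frames reaches order $\log N$ steps with error at most $\exp(-cN^{1/5})$. For that map and the recursive gaussian kernel, the one-step error stays polynomial even with optimally placed support states.

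## 1 Introduction

A kernel machine can read a time series through a sliding window or through a recursion. Hermans and Schrauwen (2012) developed the second option by letting the size of an echo state network go to infinity. Their recursive kernels beat windows on system identification and on speech.

Their conclusion contains two further remarks. The first is that fading memory may act as a regularizer. The second is that windows did at least as well on series generated by differential equations, which they attribute in part to the theorem of Takens (1981). That theorem explains why a window is enough. It does not explain why a kernel that sees the same frames, and more, should do worse.

In this letter, we make the first remark precise and show that for chaotic series it leads to the second. Chaos makes the remote pasts of the training samples differ. The recursion turns these differences into a ridge in the Gram matrix, which keeps the weights of every useful machine polynomially bounded. Such a machine has bandwidth $O(\log N)$ along the unstable direction of an analytic system, while the signal $k$ steps ahead oscillates at frequency about $e^{\chi k}$.

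For the cat map, with fixed kernel parameters and $N$ noiseless samples, we obtain the following comparison.

| Kernel | One-step error | Horizon of direct forecasts |
|---|---|---|
| Recursive, depth at least $C\log N$ | between $N^{-C}$ and $N^{-c}$ | $(1+o(1))\chi^{-1}\log\log N$ |
| Window or recursion of fixed length $\ge2$ | at most $\exp(-cN^{1/5})$ | at least $\lfloor(6\chi)^{-1}\log N\rfloor$ |

The limits hold for all weights, so no loss function, regularization parameter, or selection of support vectors from the training set can avoid them.

The closest result on forecast horizons is due to Berry and Das (2023). For a mixing system and a fixed finite-dimensional hypothesis space, they show that direct forecasts eventually lose all skill, for reservoirs and windows alike. Dong, Ohana, Rafayelyan, and Krzakala (2020) study the convergence of reservoirs to recursive kernels and apply these kernels to chaotic prediction. Upper bounds on forecast errors are available for reservoirs (Grigoryeva, Louw, & Ortega, 2024) and for windowed kernels ("Error bounds," 2027), and windows compete well with reservoirs in experiments (Gauthier, Bollt, Griffith, & Barbosa, 2021). We know of no earlier bound on the horizon of a recursive kernel in terms of sample size, nor of a proof that windows forecast further.

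Several ideas that we use have precedents:

- Recursive filters of chaotic signals can be rough functions of the state (Badii et al., 1988; Hunt, Ott, & Yorke, 1997).
- High-dimensional kernels can regularize themselves (Liang & Rakhlin, 2020).
- Lower bounds on Gram matrices give saturation theorems for kernels of finite smoothness (Schaback & Wendland, 2002; Wenzel, 2026).
- Smooth kernels fit little unless their weights are huge (Belkin, 2018).

What is particular to our setting is that a single kernel is rough enough in one direction to bound its weights, and smooth enough in another for that bound to be costly.

Section 2 introduces the kernels and the condition on the data. Section 3 establishes the regularizing effect, and section 4 derives the limit on the horizon. Section 5 works out the cat map, and section 6 discusses the scope of the results.

## 2 Recursive Kernels on Deterministic Series

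**2.1 Definitions.** Let $T$ be a smooth diffeomorphism of a compact Riemannian manifold $M$, let $\mu$ be an invariant probability measure, and let $h:M\to\mathbb R^d$ be smooth. The *history* of a state $\omega$ is the sequence of frames $x_j=h(T^{-j}\omega)$, $j\ge0$.

Norms $\|\cdot\|$, covariances, and standard deviations refer to $L^2(\mu)$. Throughout, $N$ is large. Positive constants $C$ and $c$ may change from line to line. They may depend on the system and the kernel parameters, but not on $N$.

Write $\kappa$ for a kernel of recursion depth $\tau$, and $\kappa'$ for the kernel of depth $\tau-1$ applied to the histories without their newest frames. The gaussian recursion of Hermans and Schrauwen is

$$\kappa(x,y)=\exp\left(-\frac{|x_0-y_0|^2}{2\sigma_i^2}\right)\exp\big(\rho^2(\kappa'(x,y)-1)\big),\qquad \rho=\frac1\sigma, \tag{2.1}$$

started from the constant 1. Their arcsine recursion, started from 0, is

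$$\kappa(x,y)=\frac2\pi\arcsin\frac{2Q(x,y)}{\sqrt{g(x)g(y)}},\qquad \rho=\frac{2\sigma}{\sqrt\pi}, \tag{2.2}$$

where $Q(x,y)=\sigma_i^2x_0\cdot y_0+\sigma_b^2+\sigma^2\kappa'(x,y)$ and $g(x)=1+2Q(x,x)$. We assume that the spectral radius satisfies $0<\rho<1$, and that $\sigma_i,\sigma_b>0$. Both kernels are positive semidefinite and bounded by 1. We allow $\tau=\infty$, meaning the limit of finite depths.

Let $K(\omega,\omega')$ be the kernel of the histories of two states. Given training states $\omega_1,\dots,\omega_N$, a *machine* is any function

$$F=\sum_{i=1}^N\alpha_iK(\cdot,\omega_i)+b,\qquad \alpha_i,b\in\mathbb R. \tag{2.3}$$

For a component $f$ of $h$ with positive variance, define the forecast function

$$m(k)=\sup_F\frac{\operatorname{cov}(F,f\circ T^k)^2}{\operatorname{var}(F)\operatorname{var}(f)}, \tag{2.4}$$

where the supremum runs over nonconstant machines. This is the memory function evaluated in the future (Gonon, Grigoryeva, & Ortega, 2020). It describes *direct* forecasts, with a separate ideal readout for each $k$. The *horizon* is the largest $k$ with $m(k)\ge1/2$.

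**2.2 Three Properties of the Kernels.** We write $A\succeq B$ if $A-B$ is positive semidefinite. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves this order.

**Lemma 1.** *The following hold with constants independent of the depth.*

*(a) For some $\nu>0$, $|K(\omega,\omega'')-K(\omega',\omega'')|\le C\operatorname{dist}(\omega,\omega')^\nu$.*

*(b) There are $a>0$ and a continuous positive semidefinite kernel $\psi$ on frames, with values in $[0,1]$ and equal to 1 exactly on the diagonal, such that for each $1\le n\le\tau$,*

$$\kappa(x,y)\succeq W(x)W(y)\prod_{j<n}\psi(x_j,y_j)$$

*for some function $W$ with $W^2\ge a^n$. In the gaussian case, $\psi$ is the first factor of equation 2.1 and $W^2=(\rho^2/e)^n$.*

*(c) There is $\varepsilon_0>0$ with the following property. Suppose all frames of a curve of states $\gamma(u)$ extend holomorphically to a disc about $u=0$, where they stay within $\varepsilon_0$ of their values at 0. Then $K(\gamma(u),\omega')$ extends holomorphically to that disc, with modulus at most 2.*

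**Proof.** (a) Let $D=\kappa(x,x)+\kappa(y,y)-2\kappa(x,y)$, and define $D'$ likewise from $\kappa'$. Then

$$D\le C|x_0-y_0|^2+\rho^2D'.$$

For equation 2.1, this follows from $1-e^{-t}\le t$. Equation 2.2 equals $\mathbb E[\operatorname{erf}(U)\operatorname{erf}(V)]$ for a centered gaussian pair with covariance $Q$ (Williams, 1998), and there it follows because erf has Lipschitz constant $2/\sqrt\pi$.

Let $L\ge1$ be a Lipschitz constant of $T^{-1}$. Frames are bounded, so $|x_j-y_j|\le C(L^j\operatorname{dist}(\omega,\omega'))^\nu$ for $0<\nu\le1$. Choose $\nu$ with $\rho L^\nu<1$ and sum over $j$ to get $D\le C\operatorname{dist}(\omega,\omega')^{2\nu}$. The Cauchy–Schwarz inequality in feature space gives the claim.

(b) It suffices to prove

$$\kappa(x,y)\succeq w(x)w(y)\,\psi(x_0,y_0)\,(1+\kappa'(x,y)),\qquad w^2\ge a. \tag{2.5}$$

We then apply this $n$ times, keeping the term $\kappa'$ at every step but the last.

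In the gaussian case, equation 2.5 with $w^2=\rho^2/e$ follows from the first two terms of the exponential series. In the arcsine case, put $\ell(x_0,y_0)=\sigma_i^2x_0\cdot y_0+\sigma_b^2$. All Taylor coefficients of arcsin are nonnegative. Keeping the cubic term and using $Q^3\succeq\ell^2(\sigma_b^2+\sigma^2\kappa')$ gives equation 2.5 with

$$\psi=\frac{\ell(x_0,y_0)^2}{\ell(x_0,x_0)\ell(y_0,y_0)},\qquad w(x)=\frac{c\,\ell(x_0,x_0)}{g(x)^{3/2}}.$$

Here $\psi=1$ only if $(\sigma_ix_0,\sigma_b)$ and $(\sigma_iy_0,\sigma_b)$ are parallel, that is, only if $x_0=y_0$.

(c) One arcsine step updates $q=\kappa'(x,x)$, $\tilde q=\kappa'(y,y)$, and $z=\kappa'(x,y)$. These lie in the compact convex set $0\le q,\tilde q\le1$, $z^2\le q\tilde q$. On this set, $g(x)g(y)-4Q(x,y)^2\ge1$, and

$$\frac{\partial\kappa(x,x)}{\partial q}=\frac{\rho^2}{g(x)\sqrt{2g(x)-1}}\le\rho^2,\qquad \frac{\partial\kappa(x,y)}{\partial z}=\frac{\rho^2}{\sqrt{g(x)g(y)-4Q(x,y)^2}}\le\rho^2 .$$

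The diagonal updates do not involve $z$, so these bounds also show that the infinite-depth limit exists.

The updates extend holomorphically to a fixed complex neighborhood of their real arguments. There the two displayed derivatives have modulus at most some $\rho_1<1$, and the other derivatives at most some $C_1$. Perturb every frame of $x$ by at most $\varepsilon_0$. By induction on depth, $q$ changes by at most $\varepsilon_1=C_1\varepsilon_0/(1-\rho_1)$, and $z$ by at most $C_1(\varepsilon_0+\varepsilon_1)/(1-\rho_1)$. For small $\varepsilon_0$, these changes stay inside the neighborhood and are less than 1.

The gaussian case is the same with the single variable $z\in[0,1]$. Vitali's theorem covers $\tau=\infty$. ∎

**2.3 Separated Training Sets.** Each training state has law $\mu$. We call the training sets *separated* if there is $\delta>0$, independent of $N$, such that

$$\Pr\big(\#\{j<n:|x_j-y_j|\ge\delta\}\le\delta n\big)\le\delta^{-1}e^{-\delta n}\quad\text{for all }n\ge1. \tag{2.6}$$

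This must hold for the histories of $\omega_i$ and $\omega_l$ whenever $i\ne l$, and for the histories of two independent draws from $\mu$. Constants may depend on $\delta$.

The series has *positive correlation entropy* (Grassberger & Procaccia, 1983) if, for some $\varepsilon>0$, two independent histories satisfy $\Pr(\max_{j<n}|x_j-y_j|\le\varepsilon)\le Ce^{-cn}$.

**Lemma 2.** *If the correlation entropy is positive, independent samples are separated.*

**Proof.** Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$, with a uniformly random offset. The first $n$ frames of a history define a word over an alphabet of bounded size. For each offset, the word probabilities satisfy $\sum_wp(w)^2\le Ce^{-cn}$.

Choose $\zeta>0$ so that Hamming balls of radius $\zeta n$ contain at most $e^{cn/2}$ words. Since $2p(w)p(w')\le p(w)^2+p(w')^2$, two independent words are within distance $\zeta n$ with probability at most $Ce^{-cn/2}$.

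Frames less than $\delta$ apart lie in different cubes with probability at most $d\delta/\varepsilon$. For histories in the event of equation 2.6, the expected Hamming distance is therefore at most $\delta(1+d/\varepsilon)n$. For small $\delta$, Markov's inequality puts their words within distance $\zeta n$ with probability at least $1/2$. The event thus has probability at most $2Ce^{-cn/2}$, and decreasing $\delta$ gives equation 2.6. ∎

## 3 Fading Memory as a Regularizer

We now show that the recursion supplies a ridge even when the user adds none, and that no choice of weights undoes its effect.

**Theorem 1.** *For separated training sets, there is a constant $C$ with the following property. For each depth $\tau\ge C\log N$ and each $f\in L^2(\mu)$, with probability at least $1-2/N$:*

*(a) the Gram matrix is $\succeq N^{-C}I$;*

*(b) every machine satisfies $\|\alpha\|_1\le N^C\operatorname{sd}(F)$;*

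*(c) every machine satisfies $\|F-f\|\ge N^{-C}\operatorname{sd}(f)$.*

**Proof.** We pool three independent copies of the training set into a list of $3N$ states. Equation 2.6 holds for every pair in this list.

*The Gram matrix.* Take $n=\lceil C_1\log N\rceil$ with $C_1$ large. With probability at least $1-N^{-3}/2$, every pair of histories differs by at least $\delta$ at more than $\delta n$ of the first $n$ lags. At those lags, $\psi\le1-c$ by compactness. The matrix with entries $\prod_{j<n}\psi(x_j,y_j)$ therefore has unit diagonal and off-diagonal entries at most $1/(6N)$, so it is $\succeq I/2$. By lemma 1b, the pooled Gram matrix is $\succeq\lambda I$ with $\lambda=a^n/2\ge N^{-C}$. This gives part a.

*From the sample to the measure.* Let $G=\sum_i\alpha_iK(\cdot,\omega_i)$, summed over the pooled list. Since $\sum_i\alpha_iG(\omega_i)\ge\lambda\|\alpha\|_2^2$, some $i$ satisfies

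$$|G(\omega_i)|\ge\frac{\lambda\|\alpha\|_1}{3N}.$$

By lemma 1a, half of this lower bound persists on the ball about $\omega_i$ of a deterministic radius $r=N^{-C}$.

Cover $M$ by $O(r^{-\dim M})$ sets of diameter less than $r$. Those of measure less than $t$ have total measure $O(tr^{-\dim M})$. Taking $t$ to be a sufficiently small power of $N$, we find that all $3N$ balls have measure at least $t$, except with probability $N^{-3}/2$. Hence, with probability at least $1-N^{-3}$,

$$\|G\|\ge\eta\|\alpha\|_1\quad\text{for all }\alpha,\qquad\text{where }\eta=N^{-C}. \tag{3.1}$$

*Comparing the copies.* Let $E=\operatorname{span}\{1,f\}$. Call copy $l$ *bad* if some combination $G_l$ of its kernel functions is at distance less than $\eta/4$ from a unit vector $u_l\in E$.

Suppose all three copies are bad and equation 3.1 holds. Since $\dim E\le2$, there is a relation $\sum_lc_lu_l=0$ with, say, $|c_1|=1\ge|c_2|,|c_3|$. Then $\|\sum_lc_lG_l\|<3\eta/4$, so the weights of $G_1$ have $\ell^1$ norm less than $3/4$. But $|K|\le1$, so this norm is at least $\|G_1\|>3/4$, a contradiction. By independence, a single copy is bad with probability at most $1/N$.

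Now suppose the first copy is not bad and equation 3.1 holds. For a machine $F=G+b$ on that copy, $\|G-u\|\ge\eta\|u\|/4$ for all $u\in E$. The choice $u=f-b$ gives part c. The choice $u=-b$ gives $|b|\le4\|F\|/\eta$, and so

$$\eta\|\alpha\|_1\le\|G\|\le(1+4/\eta)\|F\|.$$

Choosing $b$ to center $F$ gives part b. ∎

Part c applies to every nonconstant target, including the current input frame. Making the task smoother cannot remove the polynomial floor.

## 4 The Forecast Horizon

**4.1 Unstable Curves.** In this section, $M$ is real analytic, and $T$ and $h$ are real analytic near the support of $\mu$. The measure $\mu$ is ergodic and has exactly one positive Lyapunov exponent $\chi$, counted with multiplicity. It is also a Sinai–Ruelle–Bowen (SRB) measure, meaning that its conditional measures on unstable curves are absolutely continuous. We use three standard facts.

- **(U1)** There is a measurable partition $\xi$, refined by $T^{-1}\xi$, with the following properties. For almost every $\omega$, the atom $\xi(\omega)$ is a bounded subset of the unstable curve of $\omega$ and contains a neighborhood of $\omega$ in that curve. Its conditional measure has a positive continuous density near $\omega$ with respect to arc length. As $n\to\infty$, the $\sigma$-algebras of $T^n\xi$ decrease to the Pinsker algebra $\Pi$, the largest factor of zero entropy (Ledrappier & Strelcyn, 1982; Ledrappier & Young, 1985).

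- **(U2)** For almost every $\omega$, the image under $T^{-j}$ of a bounded arc of its unstable curve has length at most $e^{-(\chi-o(1))j}$ (Ruelle, 1979).

- **(U3)** For almost every $\omega$, its unstable curve has a regular analytic parameterization $\gamma$ with $\gamma(0)=\omega$, such that all maps $h\circ T^{-j}\circ\gamma$, $j\ge0$, extend holomorphically to one disc with a common bound. This is the unstable manifold theorem (Ruelle, 1979) applied to the holomorphic extension of $T$. Its local unstable manifold is a complex disc whose backward images stay close to the support of $\mu$.

Let

$$m_0=\frac{\operatorname{var}(\mathbb E[f\mid\Pi])}{\operatorname{var}(f)}$$

be the share of the signal that has zero entropy. A *K-system* is one for which $\Pi$ is trivial, so that $m_0=0$.

**4.2 The Bound.** Beyond a doubly logarithmic number of steps, a machine explains no more than this share.

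**Theorem 2.** *Under the assumptions of section 4.1, let the training sets be separated and let $\tau\ge C\log N$. For each $\varepsilon>0$, with probability at least $1-2/N$,*

$$m(k)\le m_0+o(1)\qquad\text{for all }k\ge(1+\varepsilon)\frac{\log\log N}{\chi},$$

*where the term $o(1)$ is deterministic and independent of $k$.*

**Proof.** Let $\mathcal F_N$ be the class of all functions of the form 2.3, with any states and any depth, such that $\|\alpha\|_1\le N^C$. By theorem 1b, with the stated probability it contains every machine of mean 0 and norm 1. The rest of the argument is deterministic. Put

$$j=\left\lceil(1+\varepsilon/2)\chi^{-1}\log\log N\right\rceil,\qquad \ell_N=(\log N)^{-1-\varepsilon/4},\qquad \bar F=\mathbb E[F\mid T^{-j}\xi].$$

The main step is to show that

$$\sup\big\{\|F-\bar F\|_{L^1(\mu)}:F\in\mathcal F_N,\ \|F\|\le1\big\}\to0. \tag{4.1}$$

*Most atoms are short.* Let $S_N$ be the set of states whose atom in $T^{-j}\xi$ has diameter at most $\ell_N$ along the unstable curve. The atom of $\omega$ is $T^{-j}(\xi(T^j\omega))$. By invariance, its diameter has the same law as that of $T^{-j}(\xi(\omega))$. Fact U2 therefore gives $\mu(S_N)\to1$.

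*Machines vary slowly.* Fix a typical atom $A$ of $\xi$, with conditional measure $\mu_A$ and $L^2$ norm $\|\cdot\|_A$. Around $\mu_A$-almost every point, take the curve $\gamma$ of fact U3. Choose $r>0$ so small that $\gamma([-r,r])\subset A$, that the density is bounded above and below on this arc, and that lemma 1c applies on $|u|\le r$. The last requirement can be met by Cauchy's estimates.

For $F\in\mathcal F_N$, the Taylor coefficient of $F\circ\gamma$ of order $l\ge1$ is at most $2N^Cr^{-l}$ in modulus. Let $p$ be the Taylor polynomial of degree $n=\lceil\log_2(2N^C)\rceil$. The remainder is at most 1 on $|u|\le r/2$, and its derivative is at most $4/r$ on $|u|\le r/4$.

Expansion in Legendre polynomials shows that every polynomial $P$ of degree at most $n$ satisfies

$$\int_{-1}^1(1-u^2)P'(u)^2\,du\le n(n+1)\int_{-1}^1P(u)^2\,du.$$

Applying this to $p$ on $[-r/2,r/2]$ yields

$$\int_{-r/4}^{r/4}|(F\circ\gamma)'|\,du\le C_\gamma\,(\|F\|_A+1)\log N. \tag{4.2}$$

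Let $I=\gamma((-r/8,r/8))$. For large $N$ and $\gamma(u)\in I\cap S_N$, the value $|F-\bar F|$ at $\gamma(u)$ is at most the integral of $|(F\circ\gamma)'|$ over $[u-C_\gamma\ell_N,u+C_\gamma\ell_N]$. Integrating in $u$ and using equation 4.2 gives

$$\int_{I\cap S_N}|F-\bar F|\,d\mu_A\le C_\gamma\,(\|F\|_A+1)\,\ell_N\log N, \tag{4.3}$$

and $\ell_N\log N\to0$.

*Summing over arcs and atoms.* Define

$$q_N(A)=\sup_{F\in\mathcal F_N}\frac{\int_{S_N}|F-\bar F|\,d\mu_A}{\|F\|_A+1}.$$

This is measurable, because $\mathcal F_N$ is separable in the uniform norm. Since $T^{-j}\xi$ refines $\xi$, we have $\|F-\bar F\|_A\le\|F\|_A$. A set of $\mu_A$-measure $\zeta$ therefore contributes at most $\sqrt\zeta$ to $q_N(A)$, and in particular $q_N\le1$.

For any $\zeta>0$, finitely many arcs $I$ cover all of $A$ except a set of measure at most $\zeta$. Equation 4.3 then gives $\limsup_Nq_N(A)\le\sqrt\zeta$. Hence $q_N\to0$ almost everywhere, and so in $L^2$. By the Cauchy–Schwarz inequality, the supremum in equation 4.1 is at most $2\|q_N\|+(1-\mu(S_N))^{1/2}$, which tends to 0.

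*Correlation with the future.* Center $f$, and let $F\in\mathcal F_N$ have mean 0 and norm 1. Splitting $F$ into $F-\bar F$ and $\bar F$ gives

$$|\operatorname{cov}(F,f\circ T^k)|\le\|f\|_\infty\|F-\bar F\|_{L^1(\mu)}+\big\|\mathbb E[f\mid T^{k-j}\xi]\big\|.$$

The first term tends to 0 by equation 4.1. In the stated range, $k-j\to\infty$ uniformly. By fact U1 and reverse martingale convergence, the second term tends to $\|\mathbb E[f\mid\Pi]\|$. ∎

For a K-system, a direct forecast $k$ steps ahead thus needs at least $\exp(e^{(\chi-o(1))k})$ samples.

All hypotheses hold, for example, for independent samples from the SRB measure of an analytic Anosov diffeomorphism of the two-torus, if $h$ is analytic and some finite window determines the state. Such a system is a K-system, and the measure of the states that shadow a given orbit for $n$ steps decays exponentially in $n$ (Bowen, 1975). This decay makes the correlation entropy positive.

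## 5 An Example: The Cat Map

**5.1 Setup.** We now show that theorem 2 is sharp and that windows escape it. Consider the recurrence and observation

$$\theta_{t+1}=3\theta_t-\theta_{t-1}\pmod{2\pi},\qquad s(t)=(\cos\theta_t,\sin\theta_t). \tag{5.1}$$

This is Arnold's cat map in the coordinates $\omega=(\theta_0,\theta_{-1})$. The measure $\mu$ is uniform, and $e^\chi=\Lambda=(3+\sqrt5)/2$. We forecast $f=\cos\theta_0$. The training set is a single trajectory $\omega_i=T^i\omega$ from a uniform starting point.

These training sets are separated. If two histories stay within distance 1 for $n$ frames, their angle differences lie in $[-\pi/3,\pi/3]$ and hence obey the recurrence over $\mathbb R$. This confines the difference of the states to a set of measure $O(\Lambda^{-n})$, so the correlation entropy is positive and lemma 2 applies to independent draws. For $i\ne l$, the integer matrix $T^i-T^l$ is nonsingular, so $\omega_i-\omega_l$ is uniform. Frame distances depend only on this difference, and therefore have the same joint law as for independent draws.

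Write $\theta_t=v_t\cdot\omega$, where $v_0=(1,0)$, $v_{-1}=(0,1)$, and $v_{t+1}=3v_t-v_{t-1}$. The vectors $\mathbf e_u=(1,\Lambda^{-1})$ and $\mathbf e_s=(1,\Lambda)$ satisfy

$$v_t\cdot\mathbf e_u=\Lambda^t,\qquad v_t\cdot\mathbf e_s=\Lambda^{-t}. \tag{5.2}$$

Since all frames have norm 1, the recursive and windowed kernels are translation invariant:

$$K(\omega,\omega')=\sum_{v\in\mathbb Z^2}\hat K(v)e^{iv\cdot(\omega-\omega')},\qquad\hat K(v)\ge0.$$

**5.2 Recursion Versus Window.** Let $\mathrm{NRMSE}_k$ be the normalized root mean square error of the unregularized least squares support vector machine trained on the labels $f(T^k\omega_i)$. This machine is the interpolant $G+b$ whose part $G$ has the least norm $\|G\|_{\mathcal H}$ in the Hilbert space of the kernel.

**Theorem 3.** *For the system 5.1, each of the following holds with probability $1-O(N^{-1/10})$.*

*(a) For either recursive kernel with $\tau\ge C\log N$, we have $m(k)\le1/N$ for all $k\ge\chi^{-1}\log\log N+C$.*

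*(b) For the same kernels, $\mathrm{NRMSE}_k\le N^{-c}$ for all $1\le k\le\chi^{-1}(\log\log N-\log\log\log N)-C$. For the arcsine kernel, the triple logarithm can be omitted.*

*(c) For a gaussian kernel on a window of fixed length at least 2, or either recursive kernel at a fixed depth at least 2, $\mathrm{NRMSE}_k\le\exp(-cN^{1/5})$ for all $1\le k\le(6\chi)^{-1}\log N$. Here $c$ may depend on the length or depth.*

**Proof.** (a) Along the curve $\omega+u\mathbf e_u$, the angle at lag $j$ moves by $\Lambda^{-j}u$. Lemma 1c therefore applies on a disc $|u|\le r$ independent of $\omega$. The identity

$$\int K(\omega+u\mathbf e_u,0)\,e^{-iv_k\cdot\omega}\,d\mu(\omega)=\hat K(v_k)\,e^{iu\Lambda^k}$$

extends to this disc, and $u=-ir$ gives $\hat K(v_k)\le2e^{-r\Lambda^k}$. Every machine has $|\operatorname{cov}(F,\cos\theta_k)|\le\hat K(v_k)\|\alpha\|_1$. By theorem 1b, $m(k)\le N^Ce^{-2r\Lambda^k}$, which proves part a.

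For parts b and c, we first bound the error in terms of Fourier coefficients.

*An interpolation bound.* Put $R=\lfloor N^{1/5}\rfloor$ and $t_R=\sum_{|v|_\infty>R}\hat K(v)$. For $v\ne0$, the characters $e^{iv\cdot T^l\omega}$, $l=1,\dots,N$, are distinct, so their average has mean square $1/N$.

By Markov's inequality, with probability $1-O(R^2/\sqrt N)$ the moduli of these averages, summed over $0<|v|_\infty\le2R$, total at most $1/2$. On this event, every trigonometric polynomial $p$ with frequencies $|v|_\infty\le R$ has mean square at least $\|p\|^2/2$ on the training set.

The target $f_k=\cos\theta_k$ has $\|f_k\|_{\mathcal H}^2=1/(2\hat K(v_k))$, and minimality gives $\|G\|_{\mathcal H}\le\|f_k\|_{\mathcal H}$. Split the error $f_k-G-b$ into such a polynomial $p$ and a remainder. By the Cauchy–Schwarz inequality, the remainder is everywhere at most $2\|f_k\|_{\mathcal H}\sqrt{t_R}$. The error vanishes on the training set, so $p$ obeys the same bound there. Hence, simultaneously for all $k$,

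$$\mathrm{NRMSE}_k^2\le C\,\frac{t_R}{\hat K(v_k)}. \tag{5.3}$$

*The denominator.* Put $L=|v_k|_1+2=O(\Lambda^k)$. For the gaussian kernels, $K\succeq c\,\psi(x_0,y_0)\psi(x_1,y_1)$. As a function of the angle difference $\phi$, we have $\psi=\exp(\sigma_i^{-2}(\cos\phi-1))$, whose $l$th Fourier coefficient is at least $c^{|l|+1}/|l|!$. Thus $\hat K(v_k)\ge e^{-CL\log L}$.

For the arcsine kernel, $g$ is constant and bounded. Write $\ell_j=\ell(x_j,y_j)$, so that $\kappa'\succeq c\,\ell_1$. The Taylor coefficient of arcsin of odd order $l$ is at least $l^{-2}$. Hence $K\succeq c^{\,l}\ell_0^{\,l_0}\ell_1^{\,l_1}$ whenever $l=l_0+l_1$ is odd. Each $\ell_j$ has positive Fourier coefficients at $-1$, $0$, and $1$. Taking $l_0,l_1$ at least the moduli of the two coordinates of $v_k$, with $l\le L$, gives $\hat K(v_k)\ge e^{-CL}$.

*The numerator.* At every depth, lemma 1a gives $\sum_v\hat K(v)(1-\cos v\cdot\omega)\le C|\omega|^\nu$. Averaging over $\omega\in[-2/R,2/R]^2$ yields $t_R\le CR^{-\nu}$. Part b now follows from equation 5.3, because in the stated ranges $L\log L$, respectively $L$, is at most a sufficiently small multiple of $\log N$.

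The kernels of part c are real analytic on the torus, so $t_R\le Ce^{-cR}$. In that part, $L\log L=O(N^{1/6}\log N)=o(R)$, and equation 5.3 completes the proof. ∎

Hermans and Schrauwen choose the recursion depth so that the kernel is close to its infinite-depth value. For this series, that aim is asymptotically harmful: stopping at depth 2 gives an exponentially longer horizon.

The loss is caused by chaos, and determinism alone does not produce it. For a circle rotation observed in the same way, lemma 1c makes even the infinite-depth kernel analytic. With independent samples, the proof of part c then gives it a one-step error of at most $\exp(-cN^{1/5})$.

**5.3 Optimal Support Vectors.** One could hope to escape the polynomial error of theorem 1c by choosing the support states rather than sampling them. Let $E_N$ be the infimum of $\|F-\cos\theta_1\|$ over all $N$ states of the torus and all weights.

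**Theorem 4.** *For the system 5.1 and the recursive gaussian kernel of infinite depth, put $\beta=2\log(1/\rho)/\chi$. Then*

$$cN^{-\beta-C_0}\le E_N\le CN^{-\beta}(\log N)^{4\beta},$$

*where $C_0$ depends only on $\sigma_i$.*

**Proof.** *Lower bound.* Let $n=\lceil\chi^{-1}\log(N+1)\rceil$. The second coordinates $1,3,8,\dots$ of $v_{-1},v_{-2},\dots$ have successive ratios in $[\Lambda,3]$. By greedy expansion of integers in this sequence, the sums $\sum_{j=1}^nd_jv_{-j}$ with $d_j\in\{0,1,2\}$ take at least $\Lambda^n$ values. Choose a set $B$ of $N+1$ of them.

For any $N$ states, there are coefficients $p_v$, not all zero, such that $\sum_{v\in B}p_ve^{-iv\cdot\omega_l}=0$ for every $l$. Normalize them so that $p_{v^*}=1=\max_v|p_v|$. Put $A(v)=\sum_l\alpha_le^{-iv\cdot\omega_l}$. Then $\sum_{v\in B}p_vA(v_1+v-v^*)=0$, and so

$$|A(v_1)|\le\sum_{v\in B\setminus\{v^*\}}|A(v_1+v-v^*)|. \tag{5.4}$$

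Each frequency $w=v_1+v-v^*$ on the right differs from $v_1$. By equation 5.2, it satisfies $w\cdot\mathbf e_u\ge\Lambda-2/(\Lambda-1)>0$, so it also differs from $0$ and $-v_1$. The Fourier coefficient of the error at $w$ is therefore $\hat K(w)A(w)$.

Moreover, $w$ is an integer combination of $v_0,\dots,v_{-n}$ with coefficients of modulus at most 3. Lemma 1b gives $\hat K(w)\ge(c_0\rho^2)^{n+1}$, where $c_0\in(0,1)$ depends only on $\sigma_i$.

If the error has norm $E$, then $|A(v_1)|\ge\hat K(v_1)|A(v_1)|\ge1/2-E$. Equation 5.4 and Parseval's identity now give

$$\tfrac12-E\le\sqrt N\,(c_0\rho^2)^{-n-1}E,$$

which is the lower bound.

*Upper bound.* Use the uniform $J\times J$ grid with $J=\lfloor\sqrt N\rfloor$, weights $\alpha_l=\cos(v_1\cdot\omega_l)/(J^2\hat K(v_1))$, and $b=0$. The error is everywhere at most

$$\frac1{\hat K(v_1)}\sum_{w\in\mathbb Z^2\setminus\{0\}}\hat K(v_1+Jw). \tag{5.5}$$

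To estimate this sum, we use a branching representation, as Liang and Tran-Bach (2022) do for feedforward kernels. Consider a branching process with one ancestor and $\mathrm{Poisson}(\rho^2)$ offspring. Give each individual an independent integer $Y$ whose characteristic function is $\psi$. Let $V$ be the sum of $Yv_{-j}$ over all individuals, where $j$ is the individual's generation. Conditioning on the first generation shows that the characteristic function of $V$ satisfies equation 2.1. Hence $\hat K(v)=\Pr(V=v)$.

Generation $n$ is nonempty with probability at most $\rho^{2n}$. The total population and $|Y|$ have exponential tails, so $\sum|Y|$ exceeds $t$ with probability at most $Ce^{-ct}$. Outside these two events, equation 5.2 gives

$$|(V-v_1)\cdot\mathbf e_u|\;|(V-v_1)\cdot\mathbf e_s|\le(t+\Lambda)^2\Lambda^n.$$

If $V-v_1=J(p,q)$ with integers $(p,q)\ne0$, the left side equals $J^2|p^2+3pq+q^2|\ge J^2$. Take $t=\log^2N$, and take the largest $n$ with $(t+\Lambda)^2\Lambda^n<J^2$. The sum in equation 5.5 is then at most

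$$\rho^{2n}+Ce^{-ct}=O\big(N^{-\beta}(\log N)^{4\beta}\big).\qquad∎$$

Up to an additive constant independent of $\rho$, the best exponent is thus the ratio of the rate at which the kernel forgets to the rate at which the system produces information.

## 6 Conclusion

We have shown that on chaotic data the fading memory of a recursive kernel acts as a regularizer that no readout can switch off. For separated training sets, it imposes a polynomial floor on the error. For the analytic K-systems of section 4, it limits direct forecasts to $(1+o(1))\chi^{-1}\log\log N$ steps. The cat map shows that the constant $\chi^{-1}$ cannot be improved and that a window does exponentially better.

These results have definite limits. The kernel parameters are fixed and lie in the stable regime, and we make no claim for a width or spectral radius that degenerates as $N$ grows. The advantage of windows is proved for the cat map, with noiseless data and exact arithmetic. We have not verified the hypotheses for the Lorenz or Hénon systems.

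Two questions remain open. The first concerns generation, where a one-step forecast is fed back as input. Theorem 2 does not restrict that mode, and it would be useful to know whether the gap between one-step errors becomes a matching gap between generation times. The second is whether a doubly logarithmic horizon persists at the edge of stability, where the contraction used in lemma 1 is lost.
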